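# Generic identifiability of independent component mixture models without parametric assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear regression characterization (LRC) writes each component of a Gaussian mixture model as a chain of regressions with independent normal errors. Leaving the errors unspecified gives a mixture of independent component models. Such mixtures are used for clustering, but their identifiability has been an open question. In this article, we consider absolutely continuous $g$-component mixtures whose mixing matrices are distinct, up to the order and scale of their columns, and we study uniqueness among mixtures with at most $g$ components. If all components are chains in one known ordering of the variables, then the mixture is identifiable for arbitrary error densities. This fails as soon as any other mixing matrix is admitted. For arbitrary component-specific matrices, we prove an analogue of the Darmois–Skitovich theorem, assuming a finite moment of some positive order. Call a source exceptional if its characteristic function is given piecewise by meromorphic solutions of algebraic differential equations. The mixing matrices are identifiable if each component has at most one exceptional source. If there are none, the whole model is identifiable and can be estimated consistently. This covers generic sources, including $t$ and skew $t$ sources whose degrees of freedom are not odd integers. Counterexamples show that non-normality alone is not sufficient.

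**Keywords** Nonparametric mixture model · Identifiability · Independent component analysis · Linear regression · Darmois–Skitovich theorem

**Mathematics Subject Classification** 62E10 · 62H30 · 62G05

## 1 Introduction

Model-based cluster analysis usually rests on the Gaussian mixture model (GMM); see McLachlan and Peel (2000). Extending a decomposition of Ingrassia et al. (2012), Nguyen and McLachlan (2015) expressed the GMM through univariate regressions alone. Their linear regression characterization (LRC) can be described as follows.

Let $Z\in\{1,\ldots,g\}$ be a latent label with $\mathbb P(Z=i)=\pi_i>0$, and let $X\in\mathbb R^d$, where $d\ge2$. Given $Z=i$, let

$$X_k=\sum_{l<k}\beta_{i,k,l}X_l+S_k,\qquad k=1,\ldots,d,\tag{1}$$

where the errors $S_1,\ldots,S_d$ are independent and include the intercepts. Normal errors give exactly the GMMs, whichever ordering of the variables is used. Nguyen and McLachlan (2015) used (1) to fit GMMs without matrix operations, and they named heavy-tailed and skewed mixtures as the next goal.

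One way to allow heavy tails and skewness is to keep (1) and leave the error distributions unspecified. Two questions then come before any algorithm. Does the distribution of $X$ still determine the clusters? If each cluster has its own ordering of the variables, are the orderings determined too?

Both questions concern the following model. Given $Z=i$, let $X=A_iS$, where $A_i$ is an invertible matrix with columns $a_{i,1},\ldots,a_{i,d}$, and the *sources* $S_k$ are independent with characteristic functions $\varphi_{i,k}$. The distribution $P$ of $X$ has characteristic function

$$\Phi_P(t)=\sum_{i=1}^g\pi_i\prod_{k=1}^d\varphi_{i,k}(a_{i,k}^Tt).\tag{2}$$

We call (2) a *representation* of $P$. Model (1) is the case $A_i=(I-B_i)^{-1}$, where $B_i$ is the strictly lower triangular matrix of slopes. The order and scale of the columns of $A_i$ can be absorbed into the sources. Thus only the set of $d$ lines spanned by the columns matters, and we call this set the *frame* of the component. Two representations are *equivalent* if, after relabeling, they have the same weights, frames and component distributions.

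For $g=1$, (2) is the model of independent component analysis. The Darmois–Skitovich theorem implies that its frame is identifiable when at most one source is normal; see Kagan et al. (1973) and Comon (1994). Mixtures were used by Lee et al. (2000) for classification and by Shimizu and Hyvärinen (2008) for causal discovery. Zhu and Hunter (2019) gave an algorithm for clustering with the nonparametric model (2), and they posed its identifiability as an open problem.

Existing nonparametric results concern other structures. Hall and Zhou (2003) and Allman et al. (2009) treat conditional independence, where all components share one known frame, and Aragam et al. (2020) require separated components. For a single regression, Hunter and Young (2012) allow an unknown common error distribution. Ma et al. (2021) allow component-specific error distributions when the slopes are distinct and the weights are constant. Kitamura and Laage (2018) also consider covariate-dependent weights, under further conditions.

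In this article, we show that (2) is generically identifiable for every $g$ and every $d\ge2$, without separation or smoothness assumptions. We require that $P$ has a density and a finite moment of some positive order, and that the frames are distinct. The role of the normal distribution passes to a thin class of *exceptional* distributions. At most one exceptional source per component identifies the frames, and the absence of exceptional sources identifies everything. For the LRC with a known common ordering, neither the moment condition nor the exclusion of exceptional sources is needed.

Section 2 treats the common ordering, and Sect. 3 contains the main results on arbitrary matrices. A consistent estimator is given in Sect. 4, examples are given in Sect. 5, and Sect. 6 concludes. The proofs of the theorems are in the Appendix.

## 2 Linear regression characterization

We first suppose that all components follow (1) in the same known ordering. Distinct matrices $B_i$ then correspond to distinct frames.

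**Theorem 1** *Let $P$ be an absolutely continuous distribution given by* (1), *with distinct $B_1,\ldots,B_g$. Consider any representation of $P$ by lower triangular matrices. After its components with a common frame are pooled, it has the same weights, frames and component distributions as* (1). *In particular, it is equivalent to* (1) *if it has at most $g$ components or has distinct frames.*

Theorem 1 applies to every GMM with distinct slope matrices. The clusters of such a GMM are therefore determined by the regression structure alone. Distinctness cannot simply be dropped, since bivariate conditional independence mixtures are not identifiable (Hall and Zhou 2003).

### 2.1 Ordering of variables

The LRC is a maximal class of linear models with this property.

**Theorem 2** *Let $A$ be an invertible matrix whose frame is not that of a lower triangular matrix. There is a distribution with two representations, each with distinct frames, such that one uses $A$ and possibly some lower triangular matrices, and the other uses only lower triangular matrices. All sources are nonzero multiples of exponential variables.*

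Theorems 1 and 2 are an analytic counterpart of the Solomon–Tits theorem (Solomon 1969), in which the frames adapted to one flag form a basis. Theorem 2 shows that a result for unrestricted matrices must exclude some non-normal sources.

## 3 Independent component mixture models

### 3.1 Exceptional distributions

Let $\mathcal T$ be the set of meromorphic functions $h$ on $\mathbb C$ that satisfy an equation

$$\Pi(h,h',\ldots,h^{(n)})=0\tag{3}$$

for some $n\ge0$ and some nonzero complex polynomial $\Pi$. It is standard that $\mathcal T$ is a field and is closed under affine changes of the argument.

**Definition 1** A source is *exceptional* if every open interval has a subinterval on which its characteristic function agrees with a member of $\mathcal T$. It is *nowhere exceptional* if such agreement occurs on no open interval.

These properties do not depend on location or scale. Normal and exponential sources are exceptional. In Sect. 5.1, we show that generic sources are not.

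A *ridge polynomial* on an open subset of $\mathbb R^d$ is a finite sum of finite products of functions $u(c^Tt)$, where each $c$ is a unit vector and each $u$ is complex-valued and locally Hölder continuous. It *omits* the direction $a$ if no $c$ is parallel to $a$. The following result explains why $\mathcal T$ arises.

**Theorem 3** *Let $a$ be a unit vector, and let $Q$ and $R$ be ridge polynomials that omit $a$, on a nonempty open set $\Omega$. If $Q$ has no zeros and*

$$h(a^Tt)=R(t)/Q(t)\quad\text{for all }t\in\Omega,\tag{4}$$

*then $h$ agrees with a member of $\mathcal T$ on some open subinterval of $a^T\Omega$.*

The classical Darmois–Skitovich argument takes logarithms and removes one direction at a time by differencing. Logarithms do not help with sums of products, so we carry out the removal on transcendence degrees instead. The proof also uses a stepwise gain of regularity, in the spirit of Járai (2005), and the classical method of continuing a function through its addition theorem. Special bivariate equations of this kind were studied by Rochberg and Rubel (1992) and Bonk (1994). Describing non-identifiable cases by a differential equation has a precedent in Hoyer et al. (2009).

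### 3.2 Identifiability

We make the following assumption.

A1 The distribution $P$ is absolutely continuous, and $\mathbb E\|X\|^\gamma<\infty$ for some $\gamma>0$.

The main result concerns one component at a time. The other components may have exceptional sources, and the sources of the competing representation are unrestricted.

**Theorem 4** *Assume* A1. *Suppose that component $i$ of* (2) *shares its frame with no other component of* (2), *and consider any second representation of $P$.*

(a) *If at most one source of component $i$ is exceptional, then its frame occurs in the second representation.*

(b) *If no source of component $i$ is exceptional, and its frame occurs exactly once in the second representation, then the two components with that frame have the same weight and the same distribution.*

**Corollary 1** *Assume* A1, *and let the $g$ frames in* (2) *be distinct.*

(a) *If each component has at most one exceptional source, then every representation of $P$ has at least $g$ components, and those with exactly $g$ have the frames of* (2).

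(b) *If no source is exceptional, then every representation of $P$ that has at most $g$ components, or has distinct frames, is equivalent to* (2).

Indeed, all $g$ frames occur in the second representation by Theorem 4(a). In case (b), each occurs exactly once, and the matched components carry total weight one.

Now let component $i$ follow (1) in an unknown ordering of its own, so that $B_i$ is strictly lower triangular after a permutation of the variables. The frame determines the rows of $I-B_i$ up to order and scale. Only one order of these rows has no zero on the diagonal (Shimizu et al. 2006), so the frame determines $B_i$.

**Corollary 2** *Under the assumptions of Corollary* 1(a), *a mixture of regression chains with component-specific orderings determines $B_1,\ldots,B_g$, up to relabeling, among all such mixtures with at most $g$ components. In particular, it determines the ordering of each component whose slopes are all nonzero.*

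### 3.3 More sources than variables

Part of Theorem 4 extends to factor models. In this subsection only, let $A_i$ be a $d\times q_i$ matrix of rank $d$, whose columns are nonzero and pairwise non-parallel. Additive normal noise can be included through extra sources.

**Theorem 5** *Suppose that $\mathbb E\|X\|^\gamma<\infty$ for some $\gamma>0$. Let $\mathcal S$ be a set of columns of $A_i$ whose sources are nowhere exceptional. Suppose that no other component has columns parallel to all members of $\mathcal S$. Then every representation of $P$ of this extended kind has a component with columns parallel to all members of $\mathcal S$.*

The corresponding result for $g=1$ needs only non-normality; see Kagan et al. (1973) and Eriksson and Koivunen (2004).

## 4 Statistical properties

Since the competing sources above are unrestricted, estimation requires neither smoothing nor a compact parameter space. We use a minimum-distance rule; see Chen and Kalbfleisch (1996) for a parametric relative.

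Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. With $\phi_d$ denoting the standard normal density on $\mathbb R^d$, put

$$\rho^2(P',P'')=\int|\Phi_{P'}(t)-\Phi_{P''}(t)|^2\phi_d(t)\,\mathrm dt.$$

Given a class $\mathcal M$ of representations, choose any member with the fewest components whose distribution $\hat P_n$ satisfies

$$\rho(\hat P_n,P_n)\le n^{-1/3}.\tag{5}$$

For the classes below, such a member exists because $P_n$ has a representation with constant sources.

**Theorem 6** *Suppose either that $P$ is as in Theorem* 1 *and $\mathcal M$ consists of all representations by lower triangular matrices, or that $P$ is as in Corollary* 1(b) *and $\mathcal M$ consists of all representations* (2). *Then, with probability one, the chosen representation has $g$ components for all large $n$. Moreover, after components are relabeled and columns are reordered and rescaled, $\hat\pi_i\to\pi_i$, $\hat A_i\to A_i$, and each estimated source distribution converges weakly to the true one.*

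## 5 Examples

### 5.1 Sources that are not exceptional

If a characteristic function is real-analytic on a half-line and agrees with $h\in\mathcal T$ on a subinterval, then it agrees with $h$ on the whole half-line. It follows that these sources are nowhere exceptional.

- *The $t$ distribution with $\nu$ degrees of freedom, where $\nu$ is not an odd integer.* Its characteristic function is proportional to $|s|^{\nu/2}K_{\nu/2}(\sqrt\nu|s|)$, where $K$ is the modified Bessel function. The expansion at zero contains $|s|^\nu$ for non-integer $\nu$, and $|s|^\nu\log|s|$ for even $\nu$. Neither is compatible with a meromorphic function.
- *The skew $t$ distribution of Azzalini and Capitanio (2003), for the same $\nu$.* In standard form, the real part of its characteristic function is the preceding one, and $\mathcal T$ is closed under $h(\zeta)\mapsto\overline{h(\bar\zeta)}$.
- *Stable distributions with index other than 1 or 2, gamma distributions with non-integer shape, and normal inverse Gaussian distributions.* The continuations have branch points.
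- *The Gumbel distribution.* Its characteristic function $\Gamma(1-\mathrm is)$ satisfies no equation (3), by the theorem of Hölder (1887).

The property that defines exceptional sources is preserved by linear combinations. Hence, if $p$ is any density and $q$ is a non-exceptional density, then $(1-\epsilon)p+\epsilon q$ is exceptional for at most one $\epsilon\in[0,1]$. Also, almost every choice of $A_1,\ldots,A_g$ gives distinct frames. This is the sense in which the assumptions of Corollary 1(b) are generic.

### 5.2 Failures of identifiability

Take four vectors $r_1,\ldots,r_4$ in the positive quadrant, in strict angular order, and let $C_{kl}$ be the cone between $r_k$ and $r_l$. The density proportional to $e^{-x_1-x_2}$ on $C_{kl}$ is that of $r_kS_1+r_lS_2$, with independent exponential sources. Almost everywhere,

$$1_{C_{13}}+1_{C_{24}}=1_{C_{14}}+1_{C_{23}}.$$

Multiplying by $e^{-x_1-x_2}$ and normalizing gives two equal two-component mixtures with no frame in common and no normal source.

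Next, let $N$ be the standard normal distribution and let $F$ be the $t$ distribution with four degrees of freedom. Let $A_1=I$, and let $A_2$ be the rotation by $\pi/4$. For $\eta\in[0,1]$, take the weights $(1+\eta)/3$ and $(2-\eta)/3$. Let both first sources be $N$, and let the second sources be

$$\frac{F+\eta N}{1+\eta}\quad\text{and}\quad\frac{F+(1-\eta)N}{2-\eta}.$$

Since $N\otimes N$ is rotation invariant, the mixture does not depend on $\eta$. Thus a single normal source per component can leave the weights undetermined, and the two parts of Corollary 1 need different assumptions.

## 6 Conclusions

We have shown that the LRC with a known ordering and distinct slope matrices identifies a mixture for arbitrary error densities. For unknown, distinct frames and under A1, the mixture is identifiable and consistently estimable when no source is exceptional. This answers the question of Zhu and Hunter (2019) generically, and Sect. 5.2 shows that their non-normality condition is not sufficient.

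We do not claim that the exceptional class is the smallest possible. It contains the skew normal and beta distributions, for example, and Theorem 4 gives no conclusion for components with two or more such sources. We have also not addressed rates of convergence or the computation of the estimator in Sect. 4.

## Appendix

Each component of a representation of $P$ is bounded above by a multiple of $P$. Hence, if $P$ is absolutely continuous, then so are the sources in every representation. Under A1, they also have a finite moment of some order $\gamma\in(0,1)$, so their characteristic functions are Hölder continuous.

Subtracting two representations gives an identity

$$\sum_jc_j\prod_{k=1}^d\varphi_{j,k}(a_{j,k}^Tt)=0,\qquad t\in\mathbb R^d.\tag{6}$$

In the inductions below, we allow complex $c_j$ and $d=1$. Terms with the same frame are always written with the same matrix.

### Proof of Theorem 1

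We begin with a statement about a single regression, related to the results of Ma et al. (2021) and Kitamura and Laage (2018).

**Lemma 1** *Let $H_1,\ldots,H_J$ be characteristic functions of densities on $\mathbb R^p$, let $b_j\in\mathbb R^p$, and let $e_j$ be continuous on an open interval $I$. If*

$$\sum_je_j(s)H_j(y+sb_j)=0\quad\text{on }I\times\mathbb R^p,$$

*then $\sum_{j:b_j=b}e_j(s)H_j(y)=0$ on $I\times\mathbb R^p$, for every $b$.*

*Proof* Group the indices by the value of $b_j$. By rewriting each group in terms of a basis, we may assume that the $H_j$ within a group are linearly independent. We must then show that all $e_j$ vanish.

Let $f_j$ be the density corresponding to $H_j$. Apply the uniqueness of Fourier transforms at rational $s$, and then use continuity in $s$. For almost every $x$, we get

$$\sum_je_j(s)\exp(\mathrm isb_j^Tx)f_j(x)=0\quad\text{for all }s\in I.\tag{7}$$

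For points $x_1,\ldots,x_J$, put

$$D(s)=\det\big[\exp(\mathrm isb_j^Tx_l)f_j(x_l)\big]_{j,l}.$$

The Laplace expansion along the groups has one term for each assignment of the points to the groups that respects the group sizes. If $b(l)$ is the vector of the group that receives $x_l$, this term is $\exp(\mathrm is\sum_lb(l)^Tx_l)$ times a signed product of minors $\det[f_j(x_l)]$, one for each group.

For almost all $(x_1,\ldots,x_J)$, different assignments have different frequencies $\sum_lb(l)^Tx_l$. For a fixed assignment, linear independence makes the product of minors nonzero on a set of positive measure. We can therefore choose points that satisfy (7) and for which $D$ is a nonzero entire function. By (7), all $e_j$ vanish off the isolated zeros of $D$, and hence everywhere on $I$. ∎

We claim that if all matrices in (6) are unit lower triangular and all sources have densities, then the terms with any given matrix sum to zero. This is trivial for $d=1$.

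For $d\ge2$, write $t=(y,s)$ with $s=t_d$. By (1), the $j$th product is $\varphi_{j,d}(s)H_j(y+sb_j)$. Here, $b_j$ is the slope vector of the last regression, and $H_j$ is the characteristic function of the first $d-1$ variables. Lemma 1 gives

$$\sum_{j:b_j=b}c_j\varphi_{j,d}(s)H_j(y)=0.$$

For fixed $s$, this is an identity of the same kind in dimension $d-1$. By induction, it splits according to the slopes of the first $d-1$ regressions, which proves the claim. The theorem follows by applying the claim to the difference of the two representations.

### Proof of Theorem 2

Let $a_1,\ldots,a_d$ be the columns of $A$. We first show that, as rational functions of $z$,

$$\prod_k\frac1{a_k^Tz}=\sum_Uc_U\prod_k\frac1{u_k^Tz},\tag{8}$$

where the $c_U$ are real and the sum is over finitely many unit lower triangular matrices $U$ with columns $u_k$.

Rescale the forms that involve $z_1$ so that they read $z_1+m_k(z_2,\ldots,z_d)$, for $k\in L$. Partial fractions give

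$$\prod_{k\in L}\frac1{z_1+m_k}=\sum_{k\in L}\frac1{z_1+m_k}\prod_{l\in L\setminus\{k\}}\frac1{m_l-m_k}.$$

For each $k$, the forms $m_l-m_k$ and the forms not indexed by $L$ are $d-1$ independent forms in $z_2,\ldots,z_d$. Induction on $d$ gives (8).

Take $\lambda=(1,\eta,\ldots,\eta^{d-1})^T$, with $\eta>0$ so small that $c^T\lambda\ne0$ for every column $c$ in (8), and put $z=\lambda-\mathrm it$. Then $c^T\lambda/c^Tz$ is the characteristic function, evaluated at $c^Tt$, of a standard exponential variable divided by $c^T\lambda$. Thus (8) expresses a component with matrix $A$ as a real linear combination of components with distinct matrices $U$. Moving the negative terms to the left and normalizing completes the proof.

### Proof of Theorem 3

We use two standard facts.

F1 Let $v$ be continuous on a compact interval. If its $m$th differences satisfy $\sup|\Delta_\delta^mv|=O(\delta^\sigma)$, where $0<\sigma<m$, then $v$ belongs to the Hölder class $C^{\sigma'}$ for every non-integer $\sigma'\in(0,\sigma)$. This follows from Marchaud's inequality; see Chapter 2 of DeVore and Lorentz (1993).

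F2 Let $\partial$ be a derivation of a field of characteristic zero, and let it preserve a subfield $F$. If $v,\partial v,\partial^2v,\ldots$ are algebraically dependent over $F$, then they generate an extension of $F$ of finite transcendence degree; see Kolchin (1973).

We also need the following lemma.

**Lemma 2** *Let $a$ be a unit vector, let $O$ be a nonempty open set, and let $G:O\to\mathbb C^J$ be continuous. For $s\in a^TO$, put*

$$N(s)=\{c\in\mathbb C^J:c^TG(t)=0\text{ for all }t\in O\text{ with }a^Tt=s\}.$$

*Let $\nu=\min_s\dim N(s)$ be attained at $s_0$. There are finitely many $t_l\in O$ with $a^Tt_l=s_0$, and a basis $c^{(1)}(s),\ldots,c^{(\nu)}(s)$ of $N(s)$ for $s$ near $s_0$, with the following properties. In some $\nu$ fixed coordinates, the basis is the identity matrix. For all small $z\in\mathbb R^d$, each $c^{(r)}(s_0+a^Tz)$ is a fixed rational function of the vectors $G(t_l+z)$, with nonzero denominator.*

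*Proof* Choose $J-\nu$ points $t_l\in O$ with $a^Tt_l=s_0$ such that the $G(t_l)$ are independent, and choose a nonzero maximal minor. For small $z$, the same minor of the vectors $G(t_l+z)$ is nonzero. Their annihilator has dimension $\nu$ and contains $N(s_0+a^Tz)$, so the two spaces are equal by the minimality of $\nu$. Cramer's rule gives the unique basis of this space that is the identity in the coordinates outside the minor. ∎

*Step 1: a minimal identity.* Put $a_0=a$, and let $a_1,\ldots,a_m$ be pairwise non-parallel unit vectors that give the directions in $Q$ and $R$. By (4), $h$ is locally Hölder. Collect the functions of $a_j^Tt$ into a vector $u_j$ of length $J_j$, so that $Q$ and $R$ are multilinear forms in $u_1(a_1^Tt),\ldots,u_m(a_m^Tt)$.

Consider all identities (4) of this form for $h$, with locally Hölder $u_j$ and nonvanishing denominator, on nonempty open subsets of $\Omega$. Choose one that minimizes $J_1+\cdots+J_m$, and rename its domain $\Omega$. No $u_j$ vanishes, because $Q$ does not. After shrinking $\Omega$, reordering coordinates and dividing, we may assume that each $u_j$ has first coordinate 1. Put $u_0=(1,h)^T$ and $J_0=2$.

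For each $j=0,\ldots,m$, the identity $hQ-R=0$ reads

$$u_j(a_j^Tt)^TG^j(t)=0,$$

where $G^j$ is multilinear in the $u_k(a_k^Tt)$ with $k\ne j$. Apply Lemma 2 to $a_j$, $G^j$ and any nonempty open $O\subset\Omega$. Since $u_j(s)\in N(s)$, we have $\nu\ge1$. We claim that $\nu=1$.

For $j=0$, this holds because $G^0=(-R,Q)^T\ne0$. Suppose that $j\ge1$ and $\nu\ge2$. Substituting any $c^{(r)}$ for $u_j$ preserves $hQ=R$ at the points of $O$ where $a_j^Tt$ is near $s_0$. Since $u_j(s)$ is a combination of the $c^{(r)}(s)$, one of these substitutions leaves $Q$ nonzero on an open subset. That $c^{(r)}$ is locally Hölder and has an identically zero coordinate. Deleting this coordinate contradicts minimality.

Thus $u_j$ is $c^{(1)}$ divided by its first coordinate. We conclude that for every $j$ and every nonempty open $O\subset\Omega$, there are points $t_l\in O$ with a common value $s_0=a_j^Tt_l$ such that, for all small $z$,

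$$u_j(s_0+a_j^Tz)=\Psi\big((w_k(a_k^Tz))_{k\ne j}\big),\qquad w_k(\zeta)=\big(u_k(a_k^Tt_l+\zeta)\big)_l.\tag{9}$$

Here, $\Psi$ is rational, and its denominator is nonzero at these arguments. If $J_j=1$, we take $\Psi=1$ and any point of $O$.

In Steps 2 and 3, $v(\zeta)$ denotes a coordinate of $u_j(s_0+\zeta)$. For each $k\ne j$, we fix a vector $q_k$ with $a_k^Tq_k=0$ and $a_j^Tq_k=1$.

*Step 2: smoothness.* Suppose that every $u_k$ is locally of class $C^{n+\alpha}$ on $a_k^TO$, where $n\ge0$ is an integer and $0<\alpha<1$. Differentiating (9) $n$ times along $a_j$ gives an identity of the same form for $v^{(n)}$, in which the arguments of the rational function are $\alpha$-Hölder.

Replace $z$ by $z+x$, and expand the rational function to first order about its arguments at $x=0$. We obtain

$$v^{(n)}(a_j^Tz+a_j^Tx)=\sum_{k\ne j}f_{k,z}(a_k^Tx)+O(\|x\|^{2\alpha})$$

for some functions $f_{k,z}$, uniformly for small $z$. The mixed difference in $x$ with increments $\delta q_k$, $k\ne j$, annihilates the sum. Hence $\Delta_\delta^mv^{(n)}=O(\delta^{2\alpha})$ near zero, and the same bound holds for differences of higher order. By F1, $u_j$ is of class $C^{n+\alpha'}$ near $s_0$, for every non-integer $\alpha'\in(0,2\alpha)$.

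Restrict $O$ to the points at which $a_j^Tt$ is near $s_0$, and repeat this for each $j$. On a smaller nonempty open set, the exponent $n+\alpha$ has then improved to $n+\alpha'$. Finitely many rounds pass $n+1$, and hence any prescribed integer. Therefore, for each $M$, the set $\Omega_M$ of points $t$ such that every $u_k$ is $C^M$ near $a_k^Tt$ is open and dense in $\Omega$.

*Step 3: a differential equation.* Fix $j$, $O$ and an identity (9). For this step, number the directions other than $a_j$ as $1,\ldots,m$. Let $K$ be the countable field generated over $\mathbb Q$ by the coefficients of $\Psi$ and the numbers $a_l^Tq_k$.

For a residual set of small $z$, all points $t_l+z$ lie in $\bigcap_M\Omega_M$. At such a $z$, replace the functions in (9) and their derivatives by their formal Taylor series in $d$ variables. We work in the fraction field of the ring of these series. The derivation $\partial_k$ along $q_k$ satisfies

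$$\partial_kv^{(n)}=v^{(n+1)},\qquad\partial_kw_l^{(n)}=(a_l^Tq_k)w_l^{(n+1)},\qquad\partial_kw_k^{(n)}=0.$$

Let $K_k$ be generated over $K$ by all coordinates of all $w_l^{(n)}$ with $l>k$. We show by induction on $k$ that $v,v',\ldots$ are algebraically dependent over $K_k$. This holds for $k=0$, because $v\in K_0$.

Suppose that it holds for $k-1$. The coefficients of a dependence relation lie in a field $F$ that is generated over $K_k$ by finitely many coordinates of the $w_k^{(n)}$. The derivation $\partial_k$ preserves $K_k$ and annihilates these generators, so it preserves $F$. By F2, $F(v,v',\ldots)$ has finite transcendence degree over $F$, and hence over $K_k$. This proves the assertion for $k$.

Since $K_m=K$, we get a nonzero polynomial $\Pi$ over $K$ such that $\Pi(v,v',\ldots)$ vanishes at the point $a_j^Tz$. There are countably many such polynomials. By Baire's theorem, one of them works on a dense subset of some interval. By Step 2 and continuity, $v$ satisfies an equation (3) throughout a subinterval.

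Among all equations (3) that $v$ satisfies on subintervals of this one, choose one of least total degree. Let $v^{(n)}$ be the highest derivative that occurs in it. The partial derivative of $\Pi$ in that variable has smaller degree, so it is nonzero along $v$ at some point. Near that point, the implicit function theorem expresses $v^{(n)}$ as a holomorphic function of $v,\ldots,v^{(n-1)}$, which is a constant if $n=0$. Thus $v$ is real-analytic there.

Apply this argument to each coordinate of each $u_j$, shrinking $O$ each time. We obtain a point $t^*\in\Omega$ and $r_0>0$ such that each $u_j$ extends holomorphically to the disc of radius $r_0$ about $a_j^Tt^*$, and such that $h$ satisfies an equation (3) on its disc. We take $r_0$ so small that the ball of radius $r_0$ about $t^*$ lies in $\Omega$.

*Step 4: continuation.* Choose $\kappa\in(0,1)$ with $|a_j^Ta_k|\le\kappa$ for all $j\ne k$, and put $\epsilon=(1-\kappa)r_0/4$. For each $j$, apply (9) with $O$ equal to the ball of radius $\epsilon$ about $t^*$, and with $z=\zeta a_j$.

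Suppose that all $u_k$ are meromorphic on their discs of radius $r\ge r_0$. The right-hand side of (9) is then meromorphic for $|\zeta|<(r-\epsilon)/\kappa$, because its denominator is nonzero at $\zeta=0$. Therefore, each $u_j$ extends meromorphically to the disc about $a_j^Tt^*$ of radius

$$\frac{r-\epsilon}{\kappa}-\epsilon\ \ge\ \frac{r-2\epsilon}{\kappa}\ \ge\ \frac{1+\kappa}{2\kappa}\,r.$$

The last factor exceeds one. By iteration, $h$ extends meromorphically to $\mathbb C$, and its equation (3) persists by the identity theorem.

### Proof of Theorem 4

The next lemma uses a non-exceptional source to discard every term that lacks its direction.

**Lemma 3** *Let $G_0,\ldots,G_J$ be ridge polynomials on a nonempty open set $O$ that omit the unit vector $a$, and suppose that*

$$G_0(t)+\sum_{j=1}^Ju_j(a^Tt)G_j(t)=0\quad\text{on }O.$$

*Suppose that $u_1$ agrees with no member of $\mathcal T$ on any open subinterval of $a^TO$. Then there are an open interval $I\subset a^TO$ and locally Hölder functions $e_1=1,e_2,\ldots,e_J$ on $I$ such that*

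$$\sum_{j=1}^Je_j(a^Tt)G_j(t)=0\quad\text{for all }t\in O\text{ with }a^Tt\in I.$$

*Proof* Apply Lemma 2 to $G=(G_0,\ldots,G_J)^T$. The basis vectors $c^{(r)}(s)$ are locally Hölder, and their span $N(s)$ contains $(1,u_1(s),\ldots,u_J(s))^T$. Project $N(s)$ onto the coordinates numbered 0 and 1.

Suppose that the image is one-dimensional for all $s$ near $s_0$. It is then spanned by $(1,u_1(s))^T$. For some $r$, the coordinate $c_0^{(r)}$ is nonzero near $s_0$, and $u_1=c_1^{(r)}/c_0^{(r)}$ there. By Lemma 2, $u_1(s_0+a^Tz)$ is a quotient of ridge polynomials in $z$ that omit $a$. This contradicts Theorem 3.

Hence two of the basis vectors have independent projections at some point, and so on an interval $I$. Their combination with projection $(0,1)^T$ gives the required vector $(0,e_1,\ldots,e_J)^T\in N(s)$. ∎

We now prove the following claim by induction on $d$.

*Claim. Let all factors in* (6) *be Hölder continuous characteristic functions of densities. If $c_1\ne0$ and $\varphi_{1,2},\ldots,\varphi_{1,d}$ are not exceptional, then $\varphi_{1,1}$ is a linear combination of those $\varphi_{j,1}$, $j\ne1$, whose terms have the same frame as term 1.*

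For $d=1$, there is only one frame, and the claim restates (6).

For $d\ge2$, rescale so that $a=a_{1,d}$ is a unit vector. Arrange that each term with a column parallel to $a$ has $a$ as its last column, and number these terms $1,\ldots,J$. Let $G_j$ be the $j$th term without its last factor, and let $G_0$ be the sum of all other terms. Since $\varphi_{1,d}$ is not exceptional, there is an interval $I_0$ on no subinterval of which it agrees with a member of $\mathcal T$. Lemma 3, with $O=\{t:a^Tt\in I_0\}$, gives

$$\sum_{j=1}^Jc_je_j(a^Tt)\prod_{k<d}\varphi_{j,k}(a_{j,k}^Tt)=0\quad\text{whenever }a^Tt\in I,\tag{10}$$

where $e_1=1$.

Write $t=sa+y$ with $y\in a^\perp$, and let $\bar a_{j,k}$ be the projection of $a_{j,k}$ onto $a^\perp$. For each $j$, the vectors $\bar a_{j,k}$, $k<d$, form a basis of $a^\perp$. There is therefore a unique $b_j\in a^\perp$ such that

$$a_{j,k}=\bar a_{j,k}+(\bar a_{j,k}^Tb_j)\,a,\qquad k<d.\tag{11}$$

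The product in (10) equals $H_j(y+sb_j)$, where $H_j(y)=\prod_{k<d}\varphi_{j,k}(\bar a_{j,k}^Ty)$ is the characteristic function of a density on $a^\perp$. For any fixed $s\in I$, Lemma 1 gives

$$\sum_{j:b_j=b_1}c_je_j(s)H_j(y)=0.$$

This is an identity (6) in dimension $d-1$, and term 1 still has coefficient $c_1$. By (11), a term in it has the same projected frame as term 1 only if it had the same original frame. The claim follows by induction.

For part (a), apply the claim to the difference of the two representations. Take component $i$ as term 1, and list its exceptional source first, if it has one. If the second representation lacked its frame, then $\varphi_{1,1}$ would be an empty linear combination. This contradicts $\varphi_{1,1}(0)=1$.

For part (b), exactly one other term has the frame of term 1. Apply the claim with each source listed first in turn. Corresponding factors of the two terms are proportional, and hence equal, since both equal one at zero. Now merge the two terms. If the merged coefficient were nonzero, the argument for part (a) would give a contradiction. Thus the weights are equal too.

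### Proof of Theorem 5

A sum of independent random vectors has a finite moment of order $\gamma$ only if each summand does. Hence all source characteristic functions in both representations are Hölder continuous.

Subtract the representations, and take component $i$ as term 1. Let $O$ be a neighborhood of zero on which no factor of term 1 vanishes. Apply Lemma 3 for each direction in $\mathcal S$ in turn, shrinking $O$ each time. Each application deletes the terms that lack that direction. In the other terms, it replaces the factor in that direction by a locally Hölder function, which equals one in term 1.

At the end, term 1 is still nonzero on a nonempty open set, so some other term survives. That term has columns parallel to all members of $\mathcal S$. By assumption, it belongs to the second representation.

### Proof of Theorem 6

We have $\mathbb E\rho^2(P_n,P)\le1/n$, and changing one observation changes $\rho(P_n,P)$ by at most $2/n$. The bounded differences inequality gives

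$$\mathbb P\{\rho(P_n,P)>n^{-1/2}+x\}\le\exp(-nx^2/2).$$

By the Borel–Cantelli lemma, almost surely the true representation satisfies (5) for all large $n$. Fix such an outcome. The estimate eventually has at most $g$ components, and $\rho(\hat P_n,P)\to0$. Every subsequence has a further subsequence along which $\Phi_{\hat P_n}\to\Phi_P$ almost everywhere, so $\hat P_n\to P$ weakly.

Scale all estimated columns to unit length. From any subsequence, extract another along which the number of components is constant and the weights and matrices converge. Consider a component with positive limiting weight. Its distributions are eventually bounded by a constant multiple of $\hat P_n$, so they are tight.

Let $\Phi_n$ be the characteristic function of this component, with columns $a_{n,k}$ and source characteristic functions $\varphi_{n,k}$. Then

$$|\varphi_{n,k}(s)|\ge|\Phi_n(sa_{n,k})|.$$

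The symmetrized sources are therefore tight, and so are the sources centered at their medians. Along a further subsequence, the component converges to the distribution of $\mu+AS$, where $A$ is the limiting matrix and $S$ has independent coordinates. This distribution is bounded by a multiple of $P$, so it is absolutely continuous. Hence $A$ is invertible, and $\mu$ can be absorbed into $S$. The matrix $A$ is lower triangular if the estimated matrices are.

The components with positive limiting weight thus form a representation of $P$ in $\mathcal M$ with at most $g$ components. By Theorem 1 or Corollary 1(b), it is equivalent to the true representation. Since the initial subsequence was arbitrary, the estimate eventually has $g$ components, and its weights, frames and component distributions converge as stated. Applying $\hat A_i^{-1}$ gives the convergence of the source distributions.
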